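# Learning by valuation of similar moves is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who learns by valuation rates each move by the average payoff of the rounds in which she made it, and usually chooses a move with the highest rating. Jehiel and Samet showed that this process finds the backward induction solution, and left open what happens when similar moves share one valuation. We show that no effective criterion for convergence exists in this case, even for a single player, and even when similar moves have exactly the same true worth. There is a fixed finite list of decision problems, with a fixed grouping of the moves, for which it is undecidable, given the frequencies of the problems, whether the player almost surely learns to solve them. Over all games, the probability of learning cannot be approximated, and the time to learn has no computable bound. For arbitrary groupings, even computing a valuation equilibrium of a one-person game is PPAD-hard.

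## 1. Introduction

Reinforcement of moves in a game tree can be organized in two ways. Either each move has a valuation of its own, or moves are grouped into similarity classes, and experience with one move changes the valuation of its whole class. Only the second way is practical in a large game, where few nodes are ever met twice.

Jehiel and Samet (2005) analyzed the first way. Their player values a move by the average payoff of the rounds in which she made it. She chooses a move of highest valuation, except that with a small probability she experiments. In artificial intelligence this is known as on-policy Monte Carlo control (Sutton and Barto, 2018). Jehiel and Samet proved that such a player nearly secures her maxmin payoff, and that when all players learn in this way, play approaches the subgame perfect equilibrium. They ended their introduction by pointing to similarity classes as the necessary next step.

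Jehiel and Samet (2007) defined the steady states of learning with similarity classes, called valuation equilibria, but left convergence open. Jehiel and Satpathy (2024) took up the question for one-step choice problems with logit choice. They gave sufficient conditions for convergence and showed that it can fail. The model is extended to dynamic problems in *Coarse learning in Markov decision problems* (2026). Oscillation caused by shared valuations is also known in reinforcement learning (Bertsekas and Tsitsiklis, 1996; Gordon, 1996). What is missing is a criterion that tells which games and groupings are learned.

Our purpose is to show that there is no such criterion. We consider the case that seems most favorable to learning. There is one player, and the similarity is *sound*: two moves are grouped only if they have the same worth under optimal play. Grouping then loses nothing that is needed to play optimally. Under conditions of this kind, methods that revise a valuation towards the valuation of the next move are known to succeed (Li, Walsh and Littman, 2006; Dong, Van Roy and Zhou, 2019). For the averaging of payoffs we prove the following.

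> There is a fixed finite list of decision problems, with a fixed sound similarity, such that no algorithm can decide, from the probabilities with which the problems are drawn, whether the player almost surely learns to play optimally.

The frequencies of the problems act as a program, which the player runs by averaging her payoffs. The probability that she keeps making a certain mistake forever is zero if and only if the program halts. When the game itself may vary, the quantitative questions cannot be answered either.

> No algorithm can distinguish games with a sound similarity that are learned with probability 1 from those that are learned with probability at most 0.01. Among the former, the median learning time has no computable bound.

These results concern one learning process. When the similarity is not sound, there is also an obstacle for every other process that aims at a valuation equilibrium.

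> Computing a valuation equilibrium is PPAD-hard, even with one player who makes at most one real choice in each round.

The closest undecidability results that we know are those of Andrade, Frongillo and Piliouras (2023), on reachability under replicator dynamics, and Gamarnik (2002), on the stability of constrained random walks. In both, the computation is carried by an exact deterministic trajectory. Here every play has positive probability in every round, and the initial valuation is irrelevant. Noise of fixed size is known to reduce an analog computer to a finite automaton (Maass and Orponen, 1998). The computation survives here because averaging makes the noise decay exponentially in logarithmic time, a fact familiar from stochastic approximation (Benaïm, 1999).

The proof borrows three devices: the coding of stacks by real numbers (Moore, 1990), a pair of registers that alternate under a clock (Branicky, 1995), and Hooper's (1966) idea of recursively restarting a computation. Hooper's theorem was applied to the stability of deterministic systems by Blondel, Bournez, Koiran and Tsitsiklis (2001). We prove the versions that we need.

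Our games are artificial, and the results do not say that learning usually fails. They say that every sufficient condition for learning that an algorithm can check must miss some games that are learned. We do not treat logit choice, or games in which moves are similar only when they are made in the same recurring position.

## 2. Preliminaries

### 2.1. Games and super games

A *game* $G$, which we also call a *problem*, is a finite tree with a payoff $f(z)$ at each terminal node $z$. Every other node belongs either to chance, which selects a successor with given positive rational probabilities, or to the player. The *moves* at a node of the player are its immediate successors. The only move at a node is said to be *forced*. A strategy assigns to each node of the player a probability distribution over its moves.

The *worth* of a node is the highest expected payoff attainable from it. A strategy is *optimal* if at every node it uses only moves of highest worth.

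For problems $G_1,\dots,G_r$ and a positive rational probability vector $p$, we denote by $G(p)$ the game in which chance first selects $G_i$ with probability $p_i$. In the *super game*, a game is played in infinitely many rounds. A history is the sequence of terminal nodes reached.

### 2.2. Valuations

A *similarity* is a partition of the moves into *classes*. It is *sound* if all moves in a class have the same worth. A *valuation* assigns a number to each class, and thereby to each move. A class is *used* in a round if at least one of its moves is made.

Let $N_t(c)$ be the number of rounds, among the first $t$, in which the class $c$ was used. The total payoff of these rounds, $S_t(c)$, is the *score* of $c$. The player follows the two rules of Jehiel and Samet, applied to classes.

**The averaging revision rule.** *After $t$ rounds the valuation of $c$ is $v_t(c)=S_t(c)/N_t(c)$. If $N_t(c)=0$, it is the initial valuation of $c$.*

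**The $\delta$-exploratory myopic strategy rule.** *At each node, with probability $1-\delta$ the player chooses uniformly among the moves of highest valuation, and with probability $\delta$ she chooses uniformly among all moves.*

**Definition 1.** The *learning time* is the least $\tau$ such that for all $t\ge\tau$, at every node, the moves that maximize $v_t$ are of highest worth. The player *learns* the game if $\tau<\infty$.

In each round every terminal node has probability bounded away from zero. Hence every class is almost surely used, after which the initial valuation plays no role. Since all finite histories have positive probability, the sets of histories of probability zero are the same for all initial valuations.

## 3. Main results

### 3.1. Sound similarity

Consider a game with a sound similarity and a unique optimal strategy. Suppose that the classes can be ordered so that all moves below a move of class $c$ belong to classes that come after $c$. Then, for small $\delta$, the induction of Jehiel and Samet still applies. Once the later classes are ranked correctly, the player acts optimally below $c$ except for experiments, so the valuation of $c$ ends within $O(\delta)$ of its worth. Without such an order she can go wrong.

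**Example 1.** There are two classes, $a$ and $b$, and two problems.

- **Trap.** The player chooses between a move of class $a$, which pays $1$, and a move of class $b$, which pays $-1$.
- **Bait.** The player makes a forced move of class $a$. She then chooses between a move of class $a$, which pays $1$, and a move of class $b$. After the latter, a fair coin decides between the payoff $-3$ and a copy of Trap.

Every move of class $a$ is worth $1$ and every move of class $b$ is worth $-1$, so the similarity is sound. Let Bait have probability $0.01$, and let $\delta$ be much smaller. While the player prefers $b$, she uses $a$ almost only in Bait, where her average payoff is about $-2$. The valuation of $b$ stays near $-1$. Her mistake thus confirms itself. So does the correct preference for $a$.

By adding further problems we can make the escape from this mistake depend on an arbitrary computation. Recall that a set $K$ of natural numbers is *recursively enumerable* if it is the set of inputs on which some program halts, and that some such sets are undecidable.

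**Theorem 1.** *Let $K$ be recursively enumerable. There are problems $G_1,\dots,G_r$ with payoffs in $\{-3,-1,0,1\}$, a sound similarity on their moves, and an algorithm that computes from each $n$ a positive rational probability vector $p^n$, with the following properties. The game $G(p^n)$ has a unique optimal strategy, which does not depend on $n$ and pays $1$ for sure. For every $0<\delta\le10^{-5}$ and every initial valuation:*

*(a) If $n\in K$, the player learns $G(p^n)$ with probability 1.*

*(b) If $n\notin K$, then with positive probability her valuations do not converge, her strategy does not converge, and the limit superior of her average payoff is less than $1/10$.*

Taking $K$ undecidable, we see that it is undecidable whether the player almost surely learns the game, and likewise whether the process almost surely converges at all.

Chance moves are not needed for the second conclusion. A chance node can be replaced by a node of the player whose moves all lie in one new class, with subtrees duplicated to produce the required probabilities. This leaves the process unchanged, although the similarity need not remain sound.

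The probability in (b) may be very small. It can be brought close to 1 by enlarging the game, at the price of diluting the loss of payoff.

**Theorem 2.** *Let $K$ be recursively enumerable and let $0<\eta<1/2$ be rational. From each $n$ one can compute a game $G^n$, with a sound similarity and a unique optimal strategy, such that for every $0<\delta\le10^{-5}$, starting with the valuation $0$, the probability of learning $G^n$ is $1$ if $n\in K$ and at most $\eta$ if $n\notin K$.*

*If $K$ is undecidable and $\delta=10^{-5}$, then no computable function $T$ satisfies $P(\tau\le T(n))\ge1/2$ in $G^n$ for all $n\in K$.*

### 3.2. Arbitrary similarity

The next example shows how the preference for one class can drive the score of another.

**Example 2.** The player chooses between a move of class $o$, which pays $0$, and a move of class $a_1$, which leads to a fair coin. On heads she makes a forced move of class $a_2$ and is paid $1$. On tails she is paid $-1$. If she chooses $a_1$ with probability $x$, this problem adds $x/2$ in expectation to the score of $a_2$, and nothing to the score of $a_1$.

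Following Jehiel and Samet (2007), a strategy is a *valuation equilibrium* if there is a valuation with two properties. The strategy uses at each node only moves of highest valuation. The valuation of each class used with positive probability is the expected payoff conditional on its use.

**Theorem 3.** *Computing a valuation equilibrium of a one-person game is PPAD-hard, even when each play contains at most two moves of the player, of which at most one is not forced.*

## 4. Proofs

We first show that the scores can be made to follow a random walk whose drift is a prescribed function of their signs. We then make this walk iterate a given map, and choose the map to simulate a machine.

Throughout, $\delta\le10^{-5}$ and the initial valuation is $0$. By the end of Section 2.2, this entails no loss of generality in Theorem 1. Norms are maximum norms unless marked otherwise.

The *drift* of a process $X_t$ is the expectation of $X_{t+1}-X_t$ given the first $t$ rounds. Its *noise* $W_t$ is $X_t-X_0$ minus the sum of the first $t$ drifts. If the increments of $X$ are bounded by 3, Azuma's inequality gives

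$$P(|W_t|>y)\le2\exp\big(-y^2/(72t)\big).\tag{1}$$

In particular, $W_t=O(t^{2/3})$ almost surely.

### 4.1. Scores driven by their signs

A *field* of dimension $d$ is a map $F:\{-1,1\}^d\to\mathbb Q^d$ in which each $F_j(s)$ is a constant multiple of $s_j$ plus a function of the other signs. Functions on $\{-1,1\}^d$ are extended multilinearly. Thus the value at a point of $\{-1,0,1\}^d$ is the average over all ways of replacing its zeros by $\pm1$.

We define a list of problems that depends only on $d$. The classes are $a,b,o,b_0$ and $a_0,a_1,\dots,a_d$. A *gate $i$* is a node at which a move of class $o$ ends the play with payoff $0$, and a move of class $a_i$ continues it. The list consists of Trap, Bait, and the following problems.

- **Easy.** The player chooses between a move of class $a_0$, which pays $1$, and a move of class $b_0$, which pays $-1$.
- **Alarm.** A gate $d$ is followed by a fair coin. On heads, a forced move of class $a$ leads to Easy. On tails, Trap is played.
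- **Relay$(\mu,j,+)$**, for $1\le j\le d$ and each monomial $\mu=x_0^l\prod_{i\in J}x_i$ with $0\le l\le d$ and $J\subseteq\{1,\dots,d\}\setminus\{j\}$. There are $l$ successive gates $0$, then one gate $i$ for each $i\in J$, and then a fair coin. On heads, a forced move of class $a_j$ leads to Easy. On tails, Trap is played.
- **Relay$(\mu,j,+)$**, for $1\le j\le d$ and $\mu=x_0^lx_j$ with $0\le l\le d$. There are $l$ gates $0$, then a gate $j$, and then Easy.
- **Relay$(\mu,j,-)$**, which is Relay$(\mu,j,+)$ with Easy and Trap interchanged.

Moves of the classes $a,a_0,\dots,a_d$ are worth $1$, those of $o$ are worth $0$, and those of $b$ and $b_0$ are worth $-1$. So the similarity is sound, and the unique optimal strategy pays $1$ for sure.

Put $\beta=1/4000$. The probabilities of the problems are always as follows.

| Easy | Trap | Bait | Alarm | All relays together |
|---|---|---|---|---|
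| $0.5$ | $0.49$ | $\beta$ | $20\beta$ | $0.01-21\beta$ |

Only the division among the relays depends on $F$.

Write $S^j_t=S_t(a_j)$, let $S_t=(S^1_t,\dots,S^d_t)$, and let $s_t\in\{-1,0,1\}^d$ be its vector of signs. We say that the player is *fooled* at time $t$ if $v_t(b)>v_t(a)$ and $v_t(a_0)>0$.

**Claim 1.** *From a field $F$ one can compute positive probabilities for the relays, and a number $\kappa_0>0$, such that for each $\delta$ there is $\kappa\in[\kappa_0,1]$ for which the drift of $S_t$ is $\kappa F(s_t)$ whenever the player is fooled.*

**Proof.** We always have $v_t(o)=0$ and $v_t(b_0)\le0$. A fooled player therefore obtains $1-\delta$ on average in Easy, and $-(1-\delta)$ in Trap. She passes a gate $i$ with probability $x_i$, where $2x_0-1=1-\delta$, and $2x_i-1=(1-\delta)s_i$ for $i\ge1$.

A relay of the first kind thus adds $\pm(1-\delta)\mu(x)/2$ in expectation to $S^j$. It adds nothing in expectation to the other coordinates of $S$, because the payoff is $0$ if she stops at a gate and has mean $0$ at the coin. A relay of the second kind adds $\pm(1-\delta)\mu(x)$ to $S^j$ and nothing to the other coordinates. Alarm adds nothing in expectation to $S$.

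Write $F_j(s)=\sum_J\hat F_j(J)\prod_{i\in J}s_i$, and define the polynomial

$$P_j(x)=\sum_J\hat F_j(J)\,(2x_0-1)^{d-|J|}\prod_{i\in J}(2x_i-1).$$

At the probabilities above, $P_j(x)=(1-\delta)^dF_j(s)$. Since $F$ is a field, every monomial of $P_j$ is of one of the two kinds.

Let $c_{\mu j}$ be the coefficient of $\mu$ in $P_j$, halved for the second kind. Choose a rational $0<\gamma\le1$ with $\gamma|c_{\mu j}|\le1/2$ for all $\mu,j$. Give Relay$(\mu,j,\pm)$ the probability $\nu(1\pm\gamma c_{\mu j})$, where $\nu$ is fixed by the required total. The drift of $S^j$ is then $\nu\gamma(1-\delta)P_j(x)$. So the claim holds with $\kappa=\nu\gamma(1-\delta)^{d+1}$ and $\kappa_0=\nu\gamma2^{-d-1}$. ∎

The next claim rules out endless wavering between $a$ and $b$.

**Claim 2.** *Almost surely, either the player learns the game or she is fooled from some time on.*

**Proof.** Rounds that use $a_0$ pay at least $-1$. Once both moves of Easy have been tried, $v_t(a_0)>-1=v_t(b_0)$ forever. The drift of $S_t(a_0)$ is then at least $0.5(1-\delta/2)-0.01$. Hence eventually $v_t(a_0)>0$.

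Let $\pi_t\ge\delta/2$ be the probability of choosing $b$ at a node that offers $a$ and $b$. The class $b$ is used with probability between $0.49\pi_t$ and $\pi_t$. The payoff is then $-1$, except on an event of probability at most $\beta\pi_t$, where it differs from $-1$ by $2$. By (1), almost surely for all large $t$,

$$|v_t(b)+1|\le5\beta,\qquad N_t(b)\ge\delta t/5,\qquad N_t(a)>0.\tag{2}$$

Let $Y_t=S_t(a)-N_t(a)v_t(b)$. Under (2) it has the sign of $v_t(a)-v_t(b)$. If $f$ is the next payoff, and $1_a,1_b$ indicate the use of the two classes, then

$$Y_{t+1}-Y_t=1_a\big(f-v_t(b)\big)-\frac{N_{t+1}(a)}{N_t(b)+1}\,1_b\big(f-v_t(b)\big).$$

Under (2) the fraction is at most $5/\delta$, so the increment is bounded by $3+15/\delta$.

Suppose that (2) holds and $Y_t>0$, so that $\pi_t=\delta/2$. The first term has expectation at least $0.49(1-\delta/2)(2-5\beta)-0.03$. The second has expected absolute value at most $(5/\delta)(7\beta)(\delta/2)$. So the drift of $Y$ exceeds $0.9$. For a small $\zeta>0$, the process $e^{-\zeta Y_t}$ is therefore a supermartingale as long as (2) holds and $Y_t>0$.

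Also, if (2) holds and $Y_t\ge0$, then with probability at least $0.24$ the next problem is Trap and the player chooses $a$, which makes $Y_{t+1}\ge1$.

Fix $t_1$. Let $\Omega$ be the event that $Y_t>0$ for all large $t$, or that (2) fails at some time $t\ge t_1$. By optional stopping, whenever $t\ge t_1$ and $Y_t\ge0$, the conditional probability of $\Omega$ is at least $0.24(1-e^{-\zeta})$. By Lévy's zero-one law, $\Omega$ occurs almost surely on the event that $Y_t\ge0$ infinitely often. Letting $t_1\to\infty$, we conclude that almost surely $Y_t$ is eventually negative or eventually positive.

In the first case the player is eventually fooled. In the second case, Easy and Trap eventually both pay $1-\delta$ on average. Then no problem contributes negatively to the drift of any $S^j$, and Relay$(1,j,+)$ contributes a positive constant. Hence $v_t(a_j)>0$ eventually for all $j$, and she learns the game. ∎

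### 4.2. Iterating a map

A *max-min function* is given by a finite expression built from rational affine functions by the operations max and min. The *shape* of the expression is what remains when the coefficients are disregarded.

Fix a map $g:\mathbb R^k\to[0,1]^k$ whose coordinates are max-min functions, a max-min function $\psi:\mathbb R^k\to\mathbb R$, and an integer $\lambda\ge5$. We construct a field that iterates $g$ and reports the sign of $\psi$.

**The hidden state.** The scores will track linear functions of a vector $\xi=(w,y^0,y^1)$. Here $w\in\mathbb R^2$ is a *clock*, and $y^0,y^1\in\mathbb R^k$ are *registers*. Superscripts of registers are taken modulo 2.

Let $e_0,e_1,e_2,e_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, with subscripts taken modulo 4. Quadrant $q$ is the one spanned by $e_q$ and $e_{q+1}$. In it the clock will move in the direction $-e_q+\lambda e_{q+1}$, which preserves

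$$U_q=\langle w,e_q\rangle+\langle w,e_{q+1}\rangle/\lambda.$$

**Probes.** For $U_q>0$, the quantities

$$\lambda U_q\,g_i(y^q/U_q)-y^{q+1}_i\quad(i=1,\dots,k)\qquad\text{and}\qquad U_q\,\psi(y^q/U_q)\tag{3}$$

are max-min expressions in linear forms of $\xi$, of the same shapes as $g_i$ and $\psi$. For each occurrence of a linear form in these expressions, for $q=0,1,2,3$, we introduce two coordinates: a *probe* $j$ and its *helper* $j'$. We denote the form by $\ell_j$.

In addition, coordinates $1$ and $2$ correspond to $\ell_1(\xi)=w_1$ and $\ell_2(\xi)=w_2$, and there is one last coordinate, $d$. The dimension $d$ depends only on $k$ and the shapes.

**The field.** For $s\in\{-1,1\}^d$, let $q$ satisfy $(s_1,s_2)=e_q+e_{q+1}$. In the expressions (3) for this $q$, replace each form $\ell_j$ by $s_j$. Call the resulting signs $\chi_1(s),\dots,\chi_k(s)$ and $\chi(s)$. Define a velocity $h(s)$ for $\xi$, whose components are

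$$-e_q+\lambda e_{q+1}\ \text{ for } w,\qquad 0\ \text{ for } y^q,\qquad 4\lambda\chi_i(s)\ \text{ for } y^{q+1}_i.$$

Let $D$ be an integer that bounds all the numbers $|\ell_j(h(s))|$, and put

$$(F_1,F_2)=-e_q+\lambda e_{q+1}=\tfrac{\lambda-1}2(s_1,s_2)+\tfrac{\lambda+1}2(-s_2,s_1),\tag{4}$$

$$F_j=Ds_{j'},\qquad F_{j'}=\ell_j(h(s))-Ds_{j'}\quad\text{for each probe } j,\qquad F_d=\chi(s).$$

Since $h$ and $\chi$ depend only on the clock coordinates and the probes, $F$ is a field.

Along a history, let $\xi_{t+1}=\xi_t+\kappa h(s_t)$, starting from some $\xi_0$. The *discrepancy* $\Delta_t$ is the maximum of $|S^j_t-\ell_j(\xi_t)|$ over $j=1,2$ and the probes.

**Claim 3.** *Suppose that the drift of $S$ is $\kappa F(s_t)$ from time $t_*$ on. Let $\Delta$ bound $\Delta_{t_*}$ and the absolute scores of the helpers at $t_*$. Let $W$ bound the absolute noise of $S$ accumulated since $t_*$, at all times up to $t$. Then $\Delta_t\le3\Delta+4W+1$.*

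**Proof.** A helper's score changes by at most 1 in a round, and its drift never points away from $0$. Suppose that it is positive at time $t$. Considering the last time at which it was nonpositive, or $t_*$ if there is none, we get $S^{j'}_t\le\Delta+1+2W$. The negative case is symmetric.

The drift of $S^j+S^{j'}$ equals the increment of $\ell_j(\xi)$. Hence $|S^j_t+S^{j'}_t-\ell_j(\xi_t)|\le2\Delta+2W$. For $j=1,2$, the drift of $S^j$ itself equals the increment of $\ell_j(\xi)$. ∎

We say that *phase $m$ starts* at time $t_m$ if at that time

$$w=u_me_m+\alpha'e_{m+1},\qquad u_m>0,\quad 0\le\alpha'\le\lambda.$$

We then write $z_m=y^m/u_m$. The phase ends at the first later time $t_{m+1}$ with $\langle w,e_m\rangle\le0$. In the next claim, $C$ and the implied constants can be computed from $g,\psi,\lambda$.

**Claim 4.** *There is a constant $C$ with the following property. Suppose that phase $m$ starts at $t_m$, that $R\ge\lambda$ and $u_m\ge CR$, and that $\Delta_t<R$ for $t_m\le t\le t_m+2u_m/\kappa$. Then phase $m+1$ starts at $t_{m+1}$, and:*

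*(i) $\kappa(t_{m+1}-t_m)=u_m+O(R)$ and $u_{m+1}=\lambda u_m+O(R)$.*

*(ii) If both registers have norm at most $2\lambda u_m$ at $t_m$, then both have norm at most $2\lambda u_{m+1}$ at $t_{m+1}$, and $z_{m+1}=g(z_m)+O(R/u_m)$.*

*(iii) If $|\psi(z_m)|\ge CR/u_m$, then $F_d(s_t)$ is the sign of $\psi(z_m)$ in all but $O(R/\kappa)$ rounds of the phase.*

**Proof.** The vectors $h(s_t)$ and $F(s_t)$ are averages over sign vectors $s\in\{-1,1\}^d$ in which $s_j$ is the sign of $\ell_j(\xi_t)$ whenever $|\ell_j(\xi_t)|\ge R$. Write $w=\alpha e_m+\alpha'e_{m+1}$. The velocity of $(\alpha,\alpha')$ for $q=m-1,\ m,\ m+1$ is, respectively,

$$(\lambda,1),\qquad(-1,\lambda),\qquad(-\lambda,-1).$$

At first $\alpha\ge R$, so only the first two velocities occur. Within $R/\kappa+1$ rounds $\alpha'\ge R$, while $\alpha=u_m+O(R)$. Next comes a *middle stage*, in which $\alpha,\alpha'\ge R$ and so $q=m$. It lasts $(u_m+O(R))/\kappa$ rounds and ends with $\alpha<R$ and $\alpha'=\lambda u_m+O(R)$. Then only the last two velocities occur, and within $R/\kappa+1$ rounds $\alpha$ falls into $[-\lambda,0]$. So phase $m+1$ starts, and (i) holds.

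Outside the middle stage $\xi$ moves by $O(R)$. In the middle stage $U_m$ and $y^m$ are constant. The quantities (3) are therefore equal there to

$$\lambda u_mg_i(z_m)-y_i^{m+1}+O(R)\qquad\text{and}\qquad u_m\psi(z_m)+O(R).$$

If a max-min expression has absolute value at least $R$, then by monotonicity the same expression in the signs $s_j$ equals its sign. This proves (iii).

It also shows that in the middle stage $y_i^{m+1}$ moves towards $\lambda u_mg_i(z_m)$ by $4\lambda\kappa$ per round, unless it is already within $O(R)$ of that number. The initial distance is at most $3\lambda u_m+O(R)$, and the stage allows a travel of $4\lambda u_m-O(R)$. Hence $y^{m+1}=\lambda u_mg(z_m)+O(R)$ at the end of the phase. The other register has moved by $O(R)$. Together with (i) and the boundedness of $g$, this gives (ii). ∎

### 4.3. A machine that checks itself

Early noise may leave anything in the registers, including the code of an infinite counter. To obtain probability 1 in Theorem 1(a), we need a machine that discovers that $n\in K$ from every configuration.

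A *stack machine* has $k$ stacks, each holding an infinite word over a finite alphabet. An instruction specifies finite words $\omega_i,\omega_i'$ for each stack $i$. It is applicable if every stack $i$ begins with $\omega_i$, and it replaces this beginning by $\omega_i'$. Any two instructions must require different top symbols on some stack. The machine stops when no instruction is applicable. A finite control is represented by the top symbol of the first stack.

**Claim 5.** *Let $K$ be recursively enumerable. From $n$ one can compute a stack machine, whose alphabet, number of stacks and number of instructions do not depend on $n$, with the following properties. If $n\in K$, it stops from every configuration. If $n\notin K$, it runs forever from a fixed initial configuration, and never reaches below the initial top symbols.*

**Proof.** There is a counter machine $M$ that halts, when started with $n$ in its first counter and zero in the others, if and only if $n\in K$ (Minsky, 1967). A step of $M$ increments a counter, or tests it for zero and decrements it if it is positive. Let $1\le H\le\infty$ be the running time on input $n$.

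We use a stack for each counter, two stacks $A$ and $B$, and a stack called the log. A number is represented by that many tokens on top of a stack, above a symbol that is not a token. The following procedure is defined for $(X,Y)=(A,B)$ and for $(X,Y)=(B,A)$. A call first pushes on the log a symbol that records the place of the call and the current state of $M$.

**Test$(X,Y)$.**

1. Push a marker on $Y$ and on each counter. Push $n$ tokens on the first counter, and put $M$ in its initial state.
2. While the top of $X$ is a token: pop it, call Test$(Y,X)$, push a token on $Y$, and perform one step of $M$, recording it on the log. If $M$ halts, stop the machine.
3. While the top of $Y$ is a token: pop it, call Test$(Y,X)$, push a token on $X$, pop a step from the log, and reverse its effect on the counters.
4. Remove what line 1 pushed. Pop the record of the call, and resume the caller.

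The main program forever pushes a token on $A$ and calls Test$(A,B)$. Whenever an expected symbol is missing, the machine stops. The $n$ tokens are pushed or removed by a single instruction, so the number of instructions does not depend on $n$. Initially the control is in the main program and all other symbols are markers.

The *budget* of a call of Test$(X,Y)$ is the number of tokens on top of $X$, which may be infinite. A call with a finite budget $i<H$ makes inner calls only with budgets below $i$. By induction, it performs and reverses the first $i$ steps of $M$, and returns with all stacks restored. This settles the case $n\notin K$.

Let now $H<\infty$. A call with budget at least $H$ stops the machine, since its first $H$ inner calls have budgets $0,\dots,H-1$ and return. Suppose that the run from some configuration is infinite. Then every call begun during the run has budget below $H$ and restores the stacks. The run never visits the main program, where budgets increase without bound.

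So the run starts inside an activation of Test, which we call inherited. Its line 2 must end, because the budgets of its successive calls increase. Its line 3 must end, because they are finite and decrease. It therefore returns to a caller named by the log, which is another inherited activation, and so on forever.

Let $i_l$ be the number of tokens on top of $X$ when the $l$-th inherited activation, say Test$(X,Y)$, returns. Its caller is Test$(Y,X)$, in the middle of an iteration of line 2 or 3. Before the caller returns, it transfers to $Y$ these $i_l$ tokens, as well as the token of the current iteration. If $i_l\ge1$, it begins on the way a call with budget at least $i_l-1$. Hence $i_l\le H$ and $i_{l+1}\ge i_l+1$ for every $l$, which is impossible. ∎

**Claim 6.** *From $n$ one can compute $g$ and $\psi$ as in Section 4.2, with $k$ and the shapes independent of $n$, a rational point $z^*\in[0,1]^k$, and rational numbers $\theta,\varepsilon\in(0,1)$, such that:*

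*(i) If $n\in K$ and $|z_{m+1}-g(z_m)|\to0$, then $\limsup\psi(z_m)>0$.*

*(ii) If $n\notin K$, $z_0=z^*$, and $|z_{m+1}-g(z_m)|\le\varepsilon\theta^m$ for all $m$, then $\psi(z_m)\le-\varepsilon$ for all $m$.*

**Proof.** Number the symbols of the machine of Claim 5 by $1,\dots,N$. Put $Q=2N+1$ and $\phi_i(y)=(2i-1+y)/Q$. For a word $\omega$, let $\phi_\omega$ be the composition of these maps, with the top symbol outermost, and let $I_\omega=\phi_\omega([0,1])$. The intervals of distinct symbols are disjoint and lie in $[1/Q,1-1/Q]$. An infinite word is coded by the common point of the intervals of its beginnings.

To an instruction $\iota$ there correspond the box $\prod_iI_{\omega_i}$ and the affine map $A_\iota$ with coordinates $\phi_{\omega_i'}\circ\phi_{\omega_i}^{-1}$. The boxes are compact and pairwise disjoint. If the box of $\iota$ is $\prod_i[l_i,r_i]$, let $\psi_\iota(z)=\max_i\max\{l_i-z_i,\,z_i-r_i\}$. Define

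$$\psi=\min_\iota\psi_\iota,\qquad g_i=\max\Big\{0,\ \max_\iota\min\{1,\ A_{\iota,i},\ 1-D'\psi_\iota\}\Big\},$$

where the integer $D'$ is so large that $1-D'\psi_\iota\le0$ on all the other boxes. Then $\{\psi\le0\}$ is the union of the boxes, and $g=A_\iota$ on the box of $\iota$.

(i) The sequence is bounded, and by continuity its set of limit points is mapped into itself by $g$. If $\limsup\psi(z_m)\le0$, this set lies in the boxes, so some orbit of $g$ stays in them forever.

Each $y\in[0,1]$ has an *address*: the longest word, finite or infinite, such that $y\in I_\omega$ for each of its finite beginnings $\omega$. The map $A_\iota$ acts on addresses as $\iota$ acts on stacks. Extending the finite addresses of the first point of the orbit arbitrarily, we obtain a configuration with an infinite run. This contradicts Claim 5.

(ii) Let $z^*_m$ code the $m$-th configuration of the infinite run, and let $z^*=z^*_0$, which is rational. Let $L$ bound the lengths of the words in the instructions. Since codes lie in $[1/Q,1-1/Q]$, we have $\psi_\iota(z_m^*)\le-Q^{-L-1}$ for the applicable instruction $\iota$.

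While $z_m$ and $z_m^*$ lie in the same box, their difference in a coordinate is multiplied by $Q$ for each symbol removed and divided by $Q$ for each symbol added. The run never reaches below the initial top symbols. So the error $z_{m+1}-g(z_m)$ is never magnified by more than $Q^{1+L(m+1)}$.

Take $\theta=Q^{-L}/2$ and $\varepsilon=Q^{-2L-2}/3$. By induction, $z_m$ stays in the box of $z_m^*$, with

$$|z_m-z_m^*|\le2\varepsilon Q^{L+1}=\tfrac23Q^{-L-1}.$$

Hence $\psi(z_m)\le-\tfrac13Q^{-L-1}\le-\varepsilon$. ∎

### 4.4. Sound similarity

Given $n$, take $g,\psi,z^*,\theta,\varepsilon$ from Claim 6, and an integer $\lambda\ge5$ with $(\lambda-1)^{-1/3}\le\theta$. Let $F$ be the field of Section 4.2, and let $p^n$ be the probabilities of Claim 1. The dimension $d$ does not depend on $n$, so neither does the list of problems.

**Proof of Theorem 1(a).** By Claim 2, it suffices to reach a contradiction on almost every history in which the player is fooled from some time on. Take $\xi_0=0$. By (1) and Claims 1 and 3, $\Delta_t=O(t^{2/3})$.

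We first show that the clock starts. By convexity and (4), the drift of $|S^1|+|S^2|$ for a fooled player is at least

$$\kappa(s_1F_1+s_2F_2)=\kappa(\lambda-1)(s_1^2+s_2^2)/2.$$

This is at least $2\kappa$ unless both scores are zero. If both are zero, Relay$(1,1,+)$ gives a positive constant lower bound. So $|S_t^1|+|S_t^2|$, and with it $|w_t|$, eventually exceeds a positive multiple of $t$.

At a large time, therefore, the clock is in one of the three stages described in the proof of Claim 4, with a discrepancy negligible relative to $|w_t|$. That proof shows that a phase then starts. Number it in agreement with its quadrant. Since $t_m=O(u_m)$, Claim 4 applies to this phase and to all later ones, with $R=O(u_m^{2/3})$. By part (i) of that claim,

$$u_{m+1}/u_m\to\lambda,\qquad\kappa t_m/u_m\to1/(\lambda-1),\qquad t_{m+1}/t_m\to\lambda.$$

The registers have norm at most $4\lambda\kappa t_m$ at time $t_m$, and this is at most $2\lambda u_m$ for large $m$. By Claim 4(ii), $|z_{m+1}-g(z_m)|\to0$. By Claim 6(i), $\psi(z_m)$ exceeds a positive constant for infinitely many $m$.

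Consider a large such $m$. By Claim 4(iii), for $t_m\le t\le t_{m+1}$,

$$S_t^d\ge-\kappa t_m+\kappa(t-t_m)-o(t_m).$$

As $\lambda\ge5$, it follows that $S^d_t>0$ in at least half of the first $t_{m+1}$ rounds.

In a fooled round with $S_t^d>0$, Alarm contributes at least $20\beta(1-\delta/2)(1-\delta)/2\ge9\beta$ to the drift of $S_t(a)$. In every fooled round Bait contributes at least $-3\beta$, and no other problem contributes negatively. Hence

$$S_{t_{m+1}}(a)\ge\big(4.5\beta-3\beta-o(1)\big)t_{m+1}>0.$$

By (2), $v(a)>0>v(b)$ at that time, so the player is not fooled. This is the required contradiction. ∎

**Proof of Theorem 1(b).** Define

$$Z^1=S(b)+\tfrac54N(b),\qquad Z^2=-S(a)-\tfrac54N(a),\qquad Z^3=S(a_0).$$

When all three are positive, the player is fooled. Let $u$ be a large integer, and put $\xi_0=(ue_0,\,uz^*,\,0)$. All constants below, and the required size of $u$, can be computed from $n$ and do not depend on $\delta$.

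Consider the following finite history.

1. Bait is played $u$ times, with the move $b$ and the payoff $-3$.
2. Trap is played $11u$ times, with the move $b$.
3. Easy is played $u$ times, with the move $a_0$.
4. The problems Relay$(1,j,\pm)$ are played, with heads and the move $a_0$ or $b$, each changing $S^j$ by $\pm1$. This continues until $S^j=\lfloor\ell_j(\xi_0)\rfloor$ for $j=1,2$ and the probes, and $S^d=-u$. The helpers keep the score $0$.

Every move made here has the highest valuation at its node, and so has probability at least $1/2$. The probability of this history thus has a computable positive lower bound, independent of $\delta$. At its end $Z^1,Z^2,Z^3\ge u$. We now count time from that moment.

Consider an auxiliary player who from then on always prefers $b$ to $a$, and $a_0$ to $o$ and $b_0$, and otherwise follows the two rules. For her, the drift of $S$ is always $\kappa F(s_t)$. Let $\Omega_0$ be the event that the noises of $S,Z^1,Z^2,Z^3$ are bounded by $(u+t)^{2/3}$ for all $t$. Summing (1) over $t$ shows that $\Omega_0$ has probability at least $1/2$ for large $u$. We argue on $\Omega_0$.

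Phase $0$ starts at time $0$, with $u_0=u$ and $z_0=z^*$. By induction, Claims 3 and 4 apply to every phase $m$, with $R=O(u_m^{2/3})$, and

$$u_m\ge(\lambda-1)^mu,\qquad\kappa t_m\le u_m.$$

Indeed, these two inequalities give the bound on $R$ through Claim 3, and Claim 4(i) carries them over to $m+1$. By Claim 4(ii), for large $u$,

$$|z_{m+1}-g(z_m)|=O\big(u^{-1/3}(\lambda-1)^{-m/3}\big)\le\varepsilon\theta^m.$$

So $\psi(z_m)\le-\varepsilon$ for all $m$, by Claim 6(ii). By Claim 4(iii), during phase $m$,

$$S^d_t\le-(u+\kappa t)+O(u_m^{2/3}).$$

Each clock coordinate moves by at most $\lambda\kappa$ per round, so $u_m\le\lambda(u+\kappa t)$. Therefore $S^d_t<0$ for all $t$, if $u$ is large.

We can now bound the drifts of the $Z^i$. Trap and Easy make the drifts of $Z^1$ and $Z^3$ larger than $0.1$. The expected payoff in Bait is at most $-2+2\delta$, so Bait contributes at least $\beta/2$ to the drift of $Z^2$. Outside Bait, the class $a$ is used only after an experiment, at a copy of Trap or at the gate of Alarm. This has probability at most $\delta$, and lowers $Z^2$ by at most $9/4$. So the drift of $Z^2$ is at least $\beta/2-9\delta/4>\beta/4$. Consequently, for large $u$,

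$$Z^i_t\ge u+\beta t/4-(u+t)^{2/3}>0\qquad(i=1,2,3;\ t\ge0).$$

Thus every history in $\Omega_0$ is fooled at all times. The actual player and the auxiliary player have the same transition probabilities along such histories. Hence $\Omega_0$ has conditional probability at least $1/2$ for the actual player as well.

On $\Omega_0$, at the times $t_m$ with $m$ even, $S^1$ is alternately $u_m$ and $-u_m$, up to $O(u_m^{2/3})$, while $N(a_1)=O(u_m)$. So $\limsup v_t(a_1)>0>\liminf v_t(a_1)$, and neither the valuation nor the strategy converges. Finally, the expected payoff in a fooled round is at most $0.51-0.49(1-\delta)<0.03$. By (1), the limit superior of the average payoff is almost surely below $1/10$ on $\Omega_0$. ∎

**Proof of Theorem 2.** The preceding proof yields a rational $\rho_n>0$, computable from $n$ and independent of $\delta$, such that for $n\notin K$ the player fails to learn $G(p^n)$ with probability at least $\rho_n$. Choose $l$ with $(1-\rho_n)^l\le\eta$. In $G^n$, chance selects uniformly one of $l$ copies of $G(p^n)$, and different copies have disjoint classes.

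Almost surely each copy is played infinitely often. The sequences of plays in the different copies are independent, and each is distributed as the process in $G(p^n)$. The player learns $G^n$ if and only if she learns every copy. This proves the first statement.

Suppose that a computable $T$ as in the second statement exists. Then $n\notin K$ if and only if $P(\tau\le T(n))<1/2$. This probability is the decreasing limit, as $t\to\infty$, of the probabilities that the valuations select only optimal moves at all times from $T(n)$ to $t$. These are computable rational numbers. Hence the complement of $K$ is recursively enumerable, and $K$ is decidable. ∎

### 4.5. Arbitrary similarity

**Proof of Theorem 3.** Consider a polymatrix game with $d\ge2$ players, each having two actions. If player $i$ uses his first action with probability $x_i$, then the advantage to player $j$ of his first action has the form

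$$A_j(x)=c_j+\sum_{i\ne j}c_{ji}x_i.$$

Computing a Nash equilibrium of such a game is PPAD-hard (see Rubinstein, 2018).

Let chance select uniformly one of the following $2d+1$ problems.

- One problem consists of a forced move of class $o$, which pays $0$.
- For each $j$, one problem consists of a forced move of class $a_j$, which pays $c_j$.
- For each $i$, one problem starts with a gate $i$. If it is passed, chance selects $j\ne i$ uniformly and tosses a fair coin. On heads, a forced move of class $a_j$ pays $2(d-1)c_{ji}$. On tails, the payoff is $-2(d-1)c_{ji}$.

A strategy is the vector $x$ of the probabilities of passing the gates. Every class is used with positive probability, so the valuation is determined by $x$. The class $o$ has valuation $0$. As in Example 2, the expected increment of the score of $a_j$ is $A_j(x)/(2d+1)$, so its valuation has the sign of $A_j(x)$.

Therefore $x$ is a valuation equilibrium if and only if $x_j=1$ whenever $A_j(x)>0$, and $x_j=0$ whenever $A_j(x)<0$. These are exactly the conditions for a Nash equilibrium. ∎
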